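# Closedness of Integer Hulls of Second Order Conic Sets Is Decidable, but Not with One Continuous Variable

Claude

*Autonomous unpublished manuscript*

## Summary

We determine when the integer points satisfying finitely many rational second order conic constraints have a closed convex hull. Morán and Dey settled the case of one constraint and gave sufficient conditions for several. We give a necessary and sufficient condition for any number of constraints. It can be checked in exponential time, and in polynomial time in fixed dimension.

These results extend to mixed integer sets in which constraints that share a continuous variable have the same lineality space. For a fixed number of constraints with one common lineality space, the check takes polynomial time in any dimension. Dropping either of these two assumptions makes it coNP-hard.

Two small enlargements of the class make closedness undecidable, even in fixed dimension. One is a single continuous variable shared by two constraints with different lineality spaces. The other is 3 × 3 linear matrix inequalities in integer variables.

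## Notation and Definitions

### Second order conic mixed integer sets

Let $n=n_1+n_2$ and $\Lambda=\mathbb Z^{n_1}\times\mathbb R^{n_2}$. Let $\pi:\mathbb R^n\to\mathbb R^{n_1}$ be the projection on the integer variables. Given $M_i\in\mathbb Q^{m_i\times n}$ and $b_i\in\mathbb Q^{m_i}$, write $s_i(z)=M_iz-b_i$ and

$$K=\{z\in\mathbb R^n\mid s_i(z)\in\mathbf L^{m_i},\ i=1,\dots,q\},\qquad \mathcal P=K\cap\Lambda. \tag{1}$$

Here $\mathbf L^m=\{u\in\mathbb R^m\mid \|(u_1,\dots,u_{m-1})\|\le u_m\}$. Since $\mathbf L^1=\mathbb R_+$, linear inequalities are included.

- $\operatorname{size}(\mathcal P)$ is the total binary length of the data.
- The *lineality space* of constraint $i$ is $\ker M_i$.
- Constraint $i$ is *tight* at $z$ if $s_i(z)$ lies in the boundary $\partial\mathbf L^{m_i}$. A point of $K$ is *strictly feasible* if no constraint is tight at it.
- The recession cone of $K$ is $\operatorname{rec}K=\{r\mid M_ir\in\mathbf L^{m_i}\text{ for all }i\}$.

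We often use the following property of the Lorentz cone:

$$u,v\in\mathbf L^m,\quad u+v\in\partial\mathbf L^m\quad\Longrightarrow\quad u,v\in\mathbb R_+(u+v). \tag{2}$$

### Others

A subspace is *rational* if it is spanned by rational vectors.

**Definition 1 (Compatible system).** *System (1) is* compatible *if any two constraints that involve a common continuous variable have the same lineality space.*

Every pure integer system is compatible. So is every system whose constraints all have the same lineality space, and in particular every system with $q=1$.

**Definition 2 (Lattice direction).** *A vector $r\in\mathbb R^n$ is a* lattice direction for constraint $i$ *if a positive multiple of $M_ir$ belongs to $M_i\Lambda$.*

Equivalently, $\pi(\ker M_i+\mathbb Rr)$ is rational. Indeed, both conditions say that $\pi r\in\pi(\ker M_i)+\mathbb Rw$ for some $w\in\mathbb Z^{n_1}$. When $n_2=0$, they say that $M_ir$ is a multiple of a rational vector.

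**Definition 3 (Face of a point).** *For $z\in K$ let*

$$T(z)=\{d\mid z\pm\varepsilon d\in K\text{ for some }\varepsilon>0\},$$
$$G(z)=K\cap(z+T(z)),\qquad R(z)=\operatorname{rec}K\cap T(z).$$

Thus $G(z)$ is the smallest face of $K$ containing $z$, and $R(z)$ is its recession cone. By (2), $T(z)=\bigcap_iT_i(z)$, where

$$T_i(z)=\begin{cases}\{d\mid M_id\in\mathbb R\,s_i(z)\}&\text{if constraint }i\text{ is tight at }z,\\ \mathbb R^n&\text{otherwise.}\end{cases} \tag{3}$$

## Preliminary Results

### Results quoted from the literature

**Fact A (Kronecker; see [3]).** *For a subspace $V\subseteq\mathbb R^\nu$, the closure of $\mathbb Z^\nu+V$ is $\{x\mid c^\top x\in\mathbb Z\text{ for all }c\in\mathbb Z^\nu\cap V^\perp\}$. If $W$ is the smallest rational subspace containing a vector $u$, then $\{w-tu\mid w\in W\cap\mathbb Z^\nu,\ t\ge t_0\}$ is dense in $W$ for every $t_0$.*

**Fact B.** *Let $Y$ be defined by an existential formula over the reals with rational coefficients and $\nu$ variables in total. Let $\ell\ge2$ bound the length of the formula and the degrees. The following can be done in time $\ell^{\nu^{O(1)}}$.*

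1. *(Khachiyan and Porkolab [8].) If $Y$ is convex, find an integer point of $Y$ or report that there is none.*
2. *If $Y\subseteq\mathbb R$, decide whether $Y$ contains an irrational number.*

For part 2, eliminate the quantifiers and decompose $Y$ into points and intervals [2]. Then identify the rational points by factoring [9].

**Fact C (Grigoriev and Pasechnik [6]).** *Let $Y\subseteq\mathbb R^n$ be defined by a fixed number of rational equations and weak or strict inequalities of degree at most two. In polynomial time, with $n$ part of the input, one can compute a finite subset of $Y$ that meets every connected component. Each of its points is given with coordinates in an explicit real number field.*

The theorem in [6] concerns the zero set of a polynomial in a fixed number of quadratic functions. To obtain the form above, replace $f\ge0$ by $f=t^2$ and $f>0$ by $ft^2=1$, using a new variable $t$ each time. Then sum the squares of the equations.

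**Fact D (Davis, Putnam, Robinson and Matiyasevich; see [10]).** *There is an integer polynomial $f$ for which no algorithm decides, given $t\in\mathbb Z_+$, whether $f(t,x)=0$ has a solution $x$ in nonnegative integers.*

### Half-lines and limits in a mixed integer hull

The next two propositions hold with arbitrary pointed closed convex cones in place of the $\mathbf L^{m_i}$. They adapt to mixed integer sets the approach of Dey and Morán [4], who characterized closedness of pure integer hulls through half-lines issuing from integer points. The use of Diophantine approximation along a half-line also appears in [1].

**Proposition 1.** *Let $z\in\mathcal P$ and $r\in\operatorname{rec}K$. The following are equivalent.*

1. $z+r\in\operatorname{conv}(\mathcal P)$.
2. *Some rational subspace $W$ satisfies $\pi r\in W\subseteq\pi T(z+r)$.*
3. $z+\mathbb R_+r\subseteq\operatorname{conv}(\mathcal P)$.

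Since $r\in T(z+r)$, these conditions hold whenever $\pi T(z+r)$ is rational.

**Proposition 2.** *If $\mathcal P$ is covered by nonempty faces $G_1,\dots,G_k$ of $K$, then*
$$\overline{\operatorname{conv}}(\mathcal P)\subseteq\operatorname{conv}(\mathcal P)+\operatorname{rec}G_1+\dots+\operatorname{rec}G_k.$$
*Hence $\operatorname{conv}(\mathcal P)$ is closed if it contains $z+\operatorname{rec}G_l$ for all $z\in\mathcal P$ and all $l$.*

### Faces of mixed integer points

**Proposition 3.** *Let (1) be compatible, $z\in\mathcal P$ and $r\in\operatorname{rec}K$. Assume that $r$ is a lattice direction for every constraint $i$ with $s_i(z)=0$ and $M_ir\in\partial\mathbf L^{m_i}$. Then $\pi T(z+r)$ is rational. In particular, $\pi T(z)$ is rational for every $z\in\mathcal P$.*

The last proposition uses the parity argument familiar from Doignon's theorem [5].

**Proposition 4.** *For each class $a\in(\mathbb Z/2\mathbb Z)^{n_1}$ that meets $\pi\mathcal P$, choose $z^a$ maximizing $\dim T(z)$ over the points $z\in\mathcal P$ with $\pi z\equiv a$. Then every face $G(z)$ with $z\in\mathcal P$ is contained in some $G(z^a)$.*

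## Main Results

The mixed integer hull of a rational polyhedron is always closed, by Meyer's theorem [11]. For one Lorentz cone, Morán and Dey [12, 13] characterized closedness and checked it in polynomial time. For pure integer intersections, [13] gives sufficient conditions. The general characterization in [4] quantifies over all integer points of the set and does not by itself give an algorithm.

### 1. Characterization of closedness

**Theorem 1.** *Let (1) be compatible. Then $\operatorname{conv}(\mathcal P)$ is not closed if and only if some constraint $i$ satisfies both of the following conditions.*

1. *There is $z\in\mathcal P$ with $s_i(z)=0$.*
2. *There are $z'\in\mathcal P$ and $r\in R(z')$ such that $M_ir\in\partial\mathbf L^{m_i}$ and $r$ is not a lattice direction for constraint $i$.*

So closedness can fail only if a feasible point is mapped to the apex of one of the cones. The proof uses no special property of $\mathbf L^m$ other than (2). It therefore also covers the cones generated by strictly convex sets that are studied in [13].

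**Example 1.** Consider the points $x\in\mathbb Z^2$ with $\sqrt2|x_1|\le x_2$ and $\sqrt2|x_2|\le2x_1+t$. For $t=0$ and for $t=1$, the origin is a feasible apex and $\operatorname{rec}K=\mathbb R_+(1,\sqrt2)$. For $t=0$ the hull is $\{0\}$. For $t=1$ the point $z'=(1,2)$ is strictly feasible, and the hull is not closed. Thus $R(z')$ cannot be replaced by $\operatorname{rec}K$ in Theorem 1.

### 2. Deciding closedness

**Theorem 2.** *For compatible systems, and so for all pure integer systems (1), closedness of $\operatorname{conv}(\mathcal P)$ can be decided in time $\operatorname{size}(\mathcal P)^{n^{O(1)}}$. For fixed $n$ this is polynomial, whatever the number of constraints.*

### 3. Polynomial time in variable dimension

**Theorem 3.** *Fix $q$. For systems with $\ker M_1=\dots=\ker M_q$, closedness of $\operatorname{conv}(\mathcal P)$ can be decided in polynomial time, with $n_1$ and $n_2$ part of the input.*

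The case $q=1$ is the theorem of Morán and Dey. Neither assumption can be removed unless P = NP.

**Theorem 4.** *For pure integer systems, deciding closedness is coNP-hard in each of the following cases: (i) $q=2$; (ii) $q$ is part of the input and every $M_i$ is injective.*

**Remark.** Theorem 3 of the poster [12] announces a polynomial time test for all pure integer intersections. The argument indicated there yields a sufficient condition, which is what the journal version [13] claims. By Theorem 4, the announced statement would imply P = NP. We do not determine the exact complexity between coNP-hardness and the exponential bound of Theorem 2.

### 4. The limits of decidability

**Theorem 5.** *Closedness of $\operatorname{conv}(\mathcal P)$ is undecidable for systems (1) with $n_2=1$ in which the continuous variable occurs in only two constraints.*

**Theorem 6.** *For pure integer sets defined by finitely many rational linear matrix inequalities of order at most $m$, closedness of the convex hull is decidable if and only if $m\le2$.*

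In both undecidability results the dimension and the coefficients of the variables can be fixed, with only the constant terms varying. Jeroslow's undecidability theorem [7] concerns nonconvex quadratic constraints. Our constraints are convex, and their mixed integer feasibility is decidable by Fact B.

## Proofs

### 0. Preliminary results

**Proof of Proposition 1.** Clearly 3 implies 1.

Assume 1, and write $z+r=\sum_j\lambda_jz_j$ as a convex combination with $z_j\in\mathcal P$ and $\lambda_j>0$. Both $z_j-(z+r)$ and $r$ belong to $T(z+r)$, so $z_j-z$ does too. The span of the integer vectors $\pi(z_j-z)$ is a subspace $W$ as in 2.

Assume 2. We may take $W$ to be the smallest rational subspace containing $\pi r$. Choose a linear map $\sigma:W\to T(z+r)$ with $\pi\sigma=\mathrm{id}$. Choose a neighborhood $U$ of $0$ in $W$ with $z+r+\sigma(U)\subseteq K$. Then $z+tr+\sigma(U)\subseteq K$ for all $t\ge1$.

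Let $t_0\ge1$. By Fact A, $0$ is a convex combination $\sum_j\lambda_ju_j$ of points $u_j=w_j-t_j\pi r\in U$, with $w_j$ integer and $t_j\ge t_0$. The points $z_j=z+t_jr+\sigma(u_j)$ lie in $K$ and satisfy $\pi z_j=\pi z+w_j$, so they lie in $\mathcal P$. Their combination $\sum_j\lambda_jz_j$ equals $z+tr$ for some $t\ge t_0$. Since $t_0$ is arbitrary and $z\in\mathcal P$, statement 3 follows. ∎

**Proof of Proposition 2.** Stack the constraints as $Mz-b\in\mathcal C$, where $\mathcal C$ is a pointed closed convex cone. Let $N=\ker M$. Since $N$ is rational, $\mathcal P+N\subseteq\operatorname{conv}(\mathcal P)$ and $\Lambda+N$ is closed. Thus
$$S=(\mathcal P+N)\cap N^\perp=K\cap(\Lambda+N)\cap N^\perp$$
is closed, and $\operatorname{conv}(\mathcal P)=\operatorname{conv}(S)+N$. Faces of $K$ are invariant under translation by $N$, so the $G_l$ cover $S$.

It suffices to consider a point of $\overline{\operatorname{conv}}(S)$. By Carathéodory's theorem it is a limit of convex combinations $\sum_{j=0}^n\lambda_j^\nu z_j^\nu$ with $z_j^\nu\in S$. The vectors $\lambda_j^\nu(Mz_j^\nu-b)$ lie in the pointed cone $\mathcal C$ and have a bounded sum, so they are bounded. As $M$ is injective on $N^\perp$, the vectors $\lambda_j^\nu z_j^\nu$ are bounded too.

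Pass to a subsequence along which, for each $j$, we have $\lambda_j^\nu\to\lambda_j$ and $\lambda_j^\nu z_j^\nu\to w_j$, and $z_j^\nu$ stays in one face $G_{l(j)}$. If $\lambda_j>0$, then $w_j/\lambda_j\in S$. If $\lambda_j=0$, then $w_j\in\operatorname{rec}G_{l(j)}$. The limit $\sum_jw_j$ therefore has the required form.

Under the hypothesis of the last assertion, convexity gives $\operatorname{conv}(\mathcal P)+\operatorname{rec}G_l\subseteq\operatorname{conv}(\mathcal P)$ for each $l$. The assertion follows. ∎

**Proof of Proposition 3.** Put $x=z+r$. Group the constraints by lineality space. For a group $\Gamma$ with lineality space $N$, let $T_\Gamma=\bigcap_{i\in\Gamma}T_i(x)$.

Whether $d\in T_\Gamma$ depends only on $\pi d$ and on the continuous coordinates that occur in $\Gamma$. By compatibility, different groups use disjoint continuous coordinates. Hence
$$\pi T(x)=\bigcap_\Gamma\pi T_\Gamma,$$
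and it suffices to show that each $\pi T_\Gamma$ is rational.

If no constraint of $\Gamma$ is tight at $x$, then $T_\Gamma=\mathbb R^n$. Otherwise let $i\in\Gamma$ be tight. By (3), $N\subseteq T_\Gamma\subseteq T_i(x)$ and $\dim T_i(x)\le\dim N+1$. Since $N$ is rational, we may assume $T_\Gamma=T_i(x)\ne N$.

- **Case 1: $s_i(z)\ne0$.** Applying (2) to $s_i(x)=s_i(z)+M_ir$ gives $\mathbb Rs_i(x)=\mathbb Rs_i(z)$. As $T_i(x)\ne N$, this line lies in the image of $M_i$. So $b_i=M_ie$ for some rational $e$, and $T_i(x)=N+\mathbb R(z-e)$. Its projection is rational because $\pi z$ is integer.
- **Case 2: $s_i(z)=0$.** Then $M_ir=s_i(x)\in\partial\mathbf L^{m_i}$ and $T_i(x)=N+\mathbb Rr$. Its projection is rational by hypothesis.

The final assertion is the case $r=0$. ∎

**Proof of Proposition 4.** By dimension, we may assume that $G(z)$ is maximal under inclusion among the faces of points of $\mathcal P$. Let $a$ be the class of $\pi z$. The midpoint of $z$ and $z^a$ lies in $\mathcal P$, and its face contains both $G(z)$ and $G(z^a)$. By maximality this face is $G(z)$, so $G(z^a)\subseteq G(z)$. Since $\dim G(z^a)\ge\dim G(z)$, the two faces are equal. ∎

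### 1. Characterization of closedness

**Step 1: The two conditions prevent closedness.**

Let $i,z,z',r$ be as in Theorem 1. The subspace $\pi T(z')$ is rational by Proposition 3. It contains $\pi r$, and it is contained in $\pi T(z'+r)$ because $r\in\operatorname{rec}K$. By Proposition 1, $z'+\mathbb R_+r\subseteq\operatorname{conv}(\mathcal P)$. So $r$ is a recession direction of $\overline{\operatorname{conv}}(\mathcal P)$, and $z+r\in\overline{\operatorname{conv}}(\mathcal P)$.

Suppose that $z+r=\sum_j\lambda_jz_j$ is a convex combination with $z_j\in\mathcal P$ and $\lambda_j>0$. Then
$$M_ir=s_i(z+r)=\sum_j\lambda_js_i(z_j).$$
Here $M_ir\ne0$, since $r$ is not a lattice direction. By (2), some $s_i(z_j)$ is a positive multiple of $M_ir$. But $s_i(z_j)=M_i(z_j-z)\in M_i\Lambda$, a contradiction. Hence $\operatorname{conv}(\mathcal P)$ is not closed.

**Step 2: There is no other obstruction.**

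Assume that $\mathcal P\neq\emptyset$ and that no constraint satisfies both conditions. By Proposition 4, finitely many faces $G(z^a)$ cover $\mathcal P$. For every $z\in\mathcal P$ and $r\in R(z^a)$, the hypothesis of Proposition 3 holds. So $\pi T(z+r)$ is rational, and $z+r\in\operatorname{conv}(\mathcal P)$ by Proposition 1. By Proposition 2, $\operatorname{conv}(\mathcal P)$ is closed. ∎

### 2. Deciding closedness

We test the conditions of Theorem 1. Each formula below has $O(n^2)$ variables, bounded degree and polynomial length.

**Step 1: Testing condition 1.**

For each $i$, apply Fact B.1 to the convex set $\pi\{z\in K\mid s_i(z)=0\}$.

**Step 2: Reducing condition 2 to finitely many integer points.**

For $0\le k\le n$, let $K_k=\{z\in K\mid\dim T(z)\ge k\}$. This set is convex, because $T(z)\supseteq T(z')$ whenever $z$ lies strictly between $z'$ and another point of $K$.

A point $z\in K$ belongs to $K_k$ exactly when there are nonzero, pairwise orthogonal vectors $d_1,\dots,d_k$ with $z\pm d_j\in K$. So $\pi K_k$ has an existential description.

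For each $a\in\{0,1\}^{n_1}$ and each $k$, apply Fact B.1 to $\{w\mid a+2w\in\pi K_k\}$. For each class that meets $\pi\mathcal P$, keep an integer point $x^a=a+2w$ found for the largest possible $k$. Then $x^a=\pi z^a$ for a point $z^a$ as in Proposition 4. By that proposition, it suffices to test condition 2 for points $z'$ whose projection is one of the $x^a$.

**Step 3: Looking for an irrational ratio.**

A vector $r\in\operatorname{rec}K$ lies in $R(z')$ for some $z'\in K$ with $\pi z'=x^a$ exactly when $(x^a,y)-\varepsilon r\in K$ for some $y$ and some $\varepsilon>0$. Up to positive scaling, the candidates for condition 2 are therefore the elements of
$$E_{i,a}=\{r\in\operatorname{rec}K\mid M_ir\in\partial\mathbf L^{m_i},\ (x^a,y)-r\in K\text{ for some }y\}.$$

Compute a rational matrix $\Pi_i$ with kernel $\pi(\ker M_i)$. Then $r$ is a lattice direction for constraint $i$ exactly when $\Pi_i\pi r$ is a multiple of a rational vector. This fails exactly when two coordinates $f(r),g(r)$ of $\Pi_i\pi r$ satisfy
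$$g(r)\ne0,\qquad f(r)/g(r)\notin\mathbb Q. \tag{4}$$
For each pair $f,g$, apply Fact B.2 to
$$\{\theta\in\mathbb R\mid\text{some }r\in E_{i,a}\text{ has }g(r)\ne0\text{ and }f(r)=\theta g(r)\}.$$

The algorithm makes $2^{n_1}q\,n^{O(1)}$ calls to Fact B, which proves Theorem 2. ∎

### 3. Polynomial time in variable dimension

**Step 1: Simplifying the criterion.**

**Lemma 1.** *Assume $\ker M_i=N$ for all $i$. Then $\operatorname{conv}(\mathcal P)$ is not closed if and only if the following hold for some $i$.*

- *(a) There is $z\in\mathcal P$ with $s_i(z)=0$.*
- *(b) Some $r\in\operatorname{rec}K$ with $M_ir\in\partial\mathbf L^{m_i}$ is not a lattice direction for constraint $i$.*
- *(c) $\mathcal P$ contains a strictly feasible point.*

*Proof.* A strictly feasible $z'$ has $R(z')=\operatorname{rec}K$, so (a)–(c) imply the conditions of Theorem 1.

Conversely, take $z',r$ as in that theorem, and note that $r\notin N$. If some constraint were tight at $z'$, then (3) would give $T(z')=N+\mathbb Rr$. By Proposition 3, $r$ would be a lattice direction. So $z'$ is strictly feasible. ∎

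We check (a)–(c) for each $i$.

**Step 2: Checking (a).**

Use the Hermite normal form to find a rational $z\in\Lambda$ with $M_iz=b_i$, if this equation has a solution in $\Lambda$. Any two solutions differ by an element of $N$. So it is enough to test whether this one point lies in $K$.

**Step 3: Checking (b).**

Let $E_i$ be the set of $r\in\operatorname{rec}K$ such that $M_ir$ lies in $\partial\mathbf L^{m_i}$ and has last coordinate $1$. It is defined by $O(q)$ conditions of degree at most two. We must decide whether (4) holds somewhere on $E_i$.

Fix $f,g$, and apply Fact C to $Y=\{r\in E_i\mid g(r)\ne0\}$. Assume that $Y\neq\emptyset$. If $f/g$ is irrational at a sample point, then (b) holds.

Otherwise the sampled values are rationals of polynomial size. Their complement in $\mathbb R$ consists of polynomially many open intervals. For each interval, use Fact C to test whether $f/g$ takes a value in it on $Y$. This adds at most two inequalities, each of the form $\pm g(f-\theta g)>0$.

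If every test fails, then $f/g$ is rational throughout $Y$. If a test succeeds, then $f/g$ is nonconstant on some connected component of $Y$, so it takes an irrational value.

**Step 4: Reducing (c) to at most $q$ linear inequalities.**

We may assume that (b) holds. By Fact C, compute any point $r\in E_i$, with coordinates in a real number field $\mathbb Q(\alpha)$. Since the kernels agree, $M_jr\ne0$ for all $j$.

Write $[u,v]=u_mv_m-\sum_{l<m}u_lv_l$. For $0\ne u\in\partial\mathbf L^m$ we have $[v+tu,v+tu]=[v,v]+2t[u,v]$. Hence $[u,v]>0$ implies that $v+tu$ is interior to $\mathbf L^m$ for large $t$. Also, every interior point $v$ satisfies $[u,v]>0$. Define the open polyhedron
$$O=\{z\mid[M_jr,s_j(z)]>0\text{ for all }j\text{ with }M_jr\in\partial\mathbf L^{m_j}\}.$$

Every strictly feasible point belongs to $O$. Conversely, let $z\in O\cap\Lambda$. Then $z+t_0r$ is strictly feasible for some $t_0$. So for some $\delta>0$ and every $t\ge t_0$, all points within distance $\delta$ of $z+tr$ are strictly feasible. By Fact A, one of these balls meets $\Lambda$. Thus (c) is equivalent to $O\cap\Lambda\ne\emptyset$.

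**Step 5: Reducing to fixed dimension.**

Write $O=\{z\mid Hz>h\}$, where $H$ has at most $q$ rows and the data lie in $\mathbb Q(\alpha)$. Let the rows of $C$ be a basis of the lattice $\mathbb Z^{n_1}\cap(\pi\ker H)^\perp$. Its rank $k$ is at most $q$.

The matrix $C$ is computable in polynomial time. Find a basis of $\ker H$ over $\mathbb Q(\alpha)$, expand the orthogonality conditions in powers of $\alpha$, and solve the resulting rational equations over $\mathbb Z$.

By Fact A, the closure of $\Lambda+\ker H$ is $\{z\mid C\pi z\in\mathbb Z^k\}$. Since $O$ is open and invariant under translation by $\ker H$,
$$O\cap\Lambda\ne\emptyset\iff C\pi(O)\cap\mathbb Z^k\ne\emptyset.$$

The map $C\pi$ vanishes on $\ker H$. To describe the convex set $C\pi(O)$, we may therefore restrict $z$ to a coordinate subspace complementary to $\ker H$, which has dimension at most $q$. One more variable represents $\alpha$, through its minimal polynomial and an isolating interval. The resulting formula has at most $2q+1$ variables, and polynomial length and degree. So Fact B.1 decides (c) in polynomial time. This proves Theorem 3. ∎

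**Proof of Theorem 4.** We reduce from the NP-complete problem PARTITION: given $a\in\mathbb Z^\nu$, is $a^\top\sigma=0$ for some $\sigma\in\{\pm1\}^\nu$? Appending zeros to $a$ does not change the answer.

(i) Make $\nu$ a perfect square. For $(x,w)\in\mathbb Z^\nu\times\mathbb Z^2$, impose
$$\big\|\big(2x-\mathbf 1,\ a^\top(2x-\mathbf 1)\big)\big\|\le\sqrt\nu,\qquad\|(w_1,w_1)\|\le w_2.$$
The first constraint has an integer solution exactly when a partition exists. The integer hull of the second is not closed. So the product has a nonclosed hull exactly when a partition exists.

(ii) Make $\nu$ a nonsquare. Let $D_j$ be the diagonal matrix that multiplies $x_j$ by $7/5$, multiplies $x_{j+1}$ by $1/5$, and fixes the other coordinates, with indices modulo $\nu$. Then
$$\|D_jx\|^2=\|x\|^2+\tfrac{24}{25}(x_j^2-x_{j+1}^2).$$
For $(x,t)\in\mathbb Z^{\nu+1}$, impose
$$\|x\|\le t,\qquad\|(x,a^\top x)\|\le t+1,\qquad\|D_jx\|\le t+1\quad(j=1,\dots,\nu).$$
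All the matrices are injective, and $(0,1)$ is strictly feasible. Condition (a) of Lemma 1 holds for the first constraint and for no other.

A vector $(x,t)$ with $\|x\|=t>0$ is a recession direction exactly when $a^\top x=0$ and all $|x_j|$ are equal. These vectors are the positive multiples of $(\sigma,\sqrt\nu)$, where $\sigma$ is a partition. None is a lattice direction. By Lemma 1, the hull is nonclosed exactly when a partition exists. ∎

### 4. The limits of decidability

We first put Fact D in a standard quadratic form, which goes back to Skolem. Write $f=0$ as an equality of two polynomials with nonnegative coefficients. Introduce a variable for every intermediate sum and product, and express products by $2uv=(u+v)^2-u^2-v^2$.

This gives a fixed $k$ and rational polyhedra $\Omega_t\subseteq\mathbb R_+^k\times\mathbb R_+^k$ that differ only in their right-hand sides. The equation $f(t,\cdot)=0$ is solvable exactly when $\Omega_t$ contains an integer point $(x,p)$ with $p_j=x_j^2$ for all $j$. Set
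$$\mathcal D_t=\{(x,p)\in\Omega_t\mid x_j^2\le p_j\text{ for all }j\}.$$
Call $t$ *solvable* if the nonnegative function $\sum_j(p_j-x_j^2)$ vanishes at an integer point of $\mathcal D_t$. Solvability of $t$ is undecidable.

#### Proof of Theorem 5

**Step 1: The system.**

For $d=(d_0,x,p)\in\mathbb R^{2k+1}$, define the quadratic forms
$$\gamma(d)=\sum_j(d_0p_j-x_j^2),\qquad Q(d)=k^2\big(2d_0^2+4\|x\|^2+4\|p\|^2\big),\qquad Q'=4Q+\gamma.$$
Both $Q$ and $Q'$ are positive definite. By diagonalization and the four-square theorem, each has the form $\|Ad\|^2$ with $A$ rational and injective. If $d$ is integer and $d_0=1$, then $Q(d)/k^2\equiv2\pmod4$, so $\sqrt{Q(d)}$ is irrational.

Take integer variables $d,v\in\mathbb Z^{2k+1}$ and $h,c\in\mathbb Z$, and one continuous variable $y$. Impose

$$d_0=1,\qquad(x,p)\in\mathcal D_t,\qquad\|d\|^2\le h,\qquad v_0\ge1, \tag{5}$$

$$\sqrt{Q(v+d)}\le y-c,\qquad\sqrt{Q'(v)}\le y. \tag{6}$$

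Write each constraint of the form $\|u\|^2\le w$ as $\|(2u,w-1)\|\le w+1$. We obtain a system (1).

No nonlinear constraint has $s_i(z)=0$ at a point of $K$. For (5) this holds because $w-1\ne w+1$, and for (6) because $v_0\ge1$ and $d_0=1$. Every $r\in\operatorname{rec}K$ has $r_d=0$, where subscripts name blocks of coordinates.

**Step 2: If $t$ is solvable, the hull is not closed.**

Choose an integer $d=(1,x,p)$ with $(x,p)\in\mathcal D_t$ and $\gamma(d)=0$. Put $\rho=\sqrt{Q(d)}$, so that $\sqrt{Q'(d)}=2\rho$. In the coordinates $(d,h,v,c,y)$, let
$$z=(d,\|d\|^2,d,0,2\rho),\qquad r=(0,0,d,\rho,2\rho).$$
Then $z\in\mathcal P$ and $r\in\operatorname{rec}K$. Perturbing the last two coordinates of $r$ shows that it is a limit of rational recession directions. Hence $z+r\in\overline{\operatorname{conv}}(\mathcal P)$.

At $z+r$, the constraint $\|d\|^2\le h$ and both constraints (6) are tight. Let $\delta\in T(z+r)$ and apply (3) to each of them.

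- The constraint $\|d\|^2\le h$ gives $\delta_d=0$ and $\delta_h=0$.
- The second constraint of (6) gives $(\delta_v,\delta_y)=\mu(d,2\rho)$ for some $\mu$.
- The first constraint of (6) then gives $\delta_y-\delta_c=\mu\rho$.

So $T(z+r)=\mathbb Rr$. The line spanned by $\pi r=(0,0,d,\rho)$ is not rational. By Proposition 1, $z+r\notin\operatorname{conv}(\mathcal P)$.

**Step 3: If $t$ is not solvable, the hull is closed.**

Apply Proposition 2 with the single face $K$. It suffices to show that $z+r\in\operatorname{conv}(\mathcal P)$ for all $z=(d,h,v,c,y)\in\mathcal P$ and $r\in\operatorname{rec}K$.

**Case 1: One of the constraints (6) is not tight at $z+r$.** Deleting it leaves $T(z+r)$ unchanged and makes the system compatible. The hypothesis of Proposition 3 holds for the smaller system, since only linear constraints can have $s_i(z)=0$ and $\partial\mathbf L^1=\{0\}$. So $\pi T(z+r)$ is rational. Proposition 1, applied to the original system, gives $z+r\in\operatorname{conv}(\mathcal P)$.

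**Case 2: Both are tight at $z+r$.** By (2), both are tight at $z$, and there are $\mu,\mu'\ge0$ with
$$(r_v,\ r_y-r_c)=\mu\,(v+d,\ y-c),\qquad(r_v,\ r_y)=\mu'(v,\ y).$$
If $r_v=0$, then $\mu=\mu'=0$, and only the coordinate $r_h$ can be nonzero. In that case $z+r\in\operatorname{conv}(\mathcal P)$.

If $r_v\ne0$, then $v$ and $v+d$ are parallel. So $v=\tau d$, where $\tau=v_0\ge1$ is an integer. Tightness at $z$ gives
$$c+(\tau+1)\sqrt{Q(d)}=\tau\sqrt{Q'(d)}.$$
Squaring, and using the irrationality of $\sqrt{Q(d)}$, we get $c=0$. Therefore
$$(\tau+1)^2Q(d)=4\tau^2Q(d)+\tau^2\gamma(d).$$
Since $(\tau+1)^2\le4\tau^2$ and $\gamma(d)\ge0$, we get $\gamma(d)=0$. This contradicts the assumption that $t$ is not solvable. ∎

#### Proof of Theorem 6

A linear matrix inequality of order two is a constraint over $\mathbf L^3$. So Theorem 2 covers $m\le2$, and it remains to treat $m=3$. All variables below are integer.

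**Step 1: Encoding solvability by one rank condition.**

Impose $(x,p)\in\mathcal D_t$ and
$$Z=\begin{pmatrix}1&X&Y\\X&Z_{11}&Z_{12}\\Y&Z_{12}&Z_{22}\end{pmatrix}\succeq0.$$
Suppose that $\operatorname{rank}Z=1$, so that $Z_{11}=X^2$. With a new variable $w$, the constraint
$$\begin{pmatrix}1&X&v\\X&Z_{11}&u\\v&u&w\end{pmatrix}\succeq0$$
then forces $u=Xv$, because $(X,-1,0)$ must lie in the kernel. If $u=Xv$, the constraint holds with $w=v^2$. Multiplication by $Y$ is encoded in the same way.

Using these blocks and Horner's rule, add constraints which, when $\operatorname{rank}Z=1$, express
$$X=\sum_{j=1}^kx_jY^{j-1},\qquad X'=\sum_{j=1}^kx_jY^{k-j},\qquad XX'=\sum_{l=0}^{2k-2}c_lY^l.$$
Also impose $0\le c_l\le Y-1$ and $c_{k-1}=\sum_jp_j$. Call the resulting system $\Sigma_t$.

Take a solution with $\operatorname{rank}Z=1$, and multiply out the first two sums as polynomials in $Y$. The coefficient of $Y^{k-1}$ is $\|x\|^2$. Every coefficient is nonnegative and, by the Cauchy–Schwarz inequality, at most $\|x\|^2\le c_{k-1}\le Y-1$. Uniqueness of digits in base $Y$ gives $\|x\|^2=\sum_jp_j$; if $Y=1$, both sides are zero. So $t$ is solvable.

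Conversely, a witness for the solvability of $t$ extends to a solution with $\operatorname{rank}Z=1$, by taking $Y=\|x\|^2+2$.

**Step 2: Detecting the rank by closedness.**

Add variables $h,\alpha,\beta$. Impose $\xi^2\le h$ for every variable $\xi$ of $\Sigma_t$, together with
$$\alpha\ge0,\qquad\widehat Z=Z+\begin{pmatrix}0&0&0\\0&\alpha&\beta\\0&\beta&2\alpha\end{pmatrix}\succeq0.$$
Let $K$ be the resulting convex set and $\mathcal P$ its set of integer points. If $K\neq\emptyset$, its recession cone is generated by the unit vector of $h$ and two vectors $r^\pm$. These have $(\alpha,\beta)=(1,\pm\sqrt2)$ and all other coordinates zero.

**Case 1: $t$ is solvable.** Take $z\in\mathcal P$ with $\operatorname{rank}Z=1$ and $\alpha=\beta=0$. Since $r^+$ is a limit of rational recession directions, $z+r^+\in\overline{\operatorname{conv}}(\mathcal P)$.

At $z+r^+$, the kernel of $\widehat Z$ is the line orthogonal to $(1,X,Y)$ and $(0,1,\sqrt2)$. This line is not rational. At any point of $\operatorname{conv}(\mathcal P)$, the kernel of $\widehat Z$ is an intersection of kernels of rational matrices, and so is rational. Hence the hull is not closed.

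**Case 2: $t$ is not solvable.** Let $z\in\mathcal P$, and let $\Delta$ be the Schur complement of the upper left entry of $\widehat Z$ at $z$. It is rational and positive semidefinite. Its trace is positive, since $\operatorname{rank}Z\ge2$ and $\alpha\ge0$.

At $z+r^\pm$ the Schur complement is
$$\Delta+\begin{pmatrix}1&\pm\sqrt2\\\pm\sqrt2&2\end{pmatrix}.$$
The kernel of $\Delta$ is a proper rational subspace of $\mathbb R^2$, and the kernel of the second matrix is an irrational line. So the sum is positive definite. The constraint $\alpha\ge0$ is also strict at $z+r^\pm$.

Thus $T(z+r^\pm)$ contains the rational plane of the coordinates $\alpha,\beta$. By Proposition 1, $z+\mathbb R_+r^\pm\subseteq\operatorname{conv}(\mathcal P)$. The same is clear for the unit vector of $h$. By convexity, $\operatorname{conv}(\mathcal P)+\operatorname{rec}K=\operatorname{conv}(\mathcal P)$, and the hull is closed by Proposition 2. ∎
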